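# Sharp and Gap-Free Polynomial Regret Concentration for Non-Deterministic State Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for Monte Carlo Tree Search (MCTS) rest on a transfer theorem: if the rewards of all successor states concentrate polynomially, then so do the rewards collected by the Upper Confidence Bound algorithm (UCB). We determine the optimal exponents in this theorem. For the algorithm of Cömer et al. (2025), we raise the tail exponent from $\alpha-1$ to $\alpha/(1-\eta'')\ge 2\alpha$, and we prove that no algorithm does better. A doubling variant of UCB attains the same exponents with a constant independent of the gaps between actions. At the best convergence rate, no standard polynomial UCB rule has this property. These results need no independence assumptions and allow drifting transition probabilities. For trees, we find the exact loss per layer of node-wise UCB, and we show that another algorithm incurs this loss only once, whatever the depth.

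## 1 Introduction

MCTS (Kocsis and Szepesvári 2006) plans by running a bandit algorithm at every node of a search tree. The rewards seen at a node are produced by the learners below it, so they are neither independent nor identically distributed. Shah, Xie, and Xu (2020) handled this by showing that polynomial concentration passes from children to parents. Cömer et al. (2025) proved the corresponding theorem for random state transitions.

Consider what that theorem gives for the common bonus proportional to $t^{1/4}/s^{1/2}$. If the successors deviate by $z\sqrt n$ with probability of order $z^{-\xi}$, the bound for the parent is of order $z^{-(\xi/4-1)}$, provided that $\xi>8$. Its constant diverges as the two best actions approach each other. How much of this loss is necessary?

We answer this question exactly. In the example, the right exponent is $\xi/2$ for every $\xi>0$, and no algorithm improves on it. The dependence on the gap can be removed at no cost in the exponents, but only by changing the selection rule.

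After fixing notation, we state the results and outline the main proof. We then turn to practical implications and earlier work. The appendix contains complete proofs.

## 2 Preliminaries

### Multi-Armed Bandit Problems (MABs)

An agent repeatedly pulls one of $K\ge2$ arms. The $s$-th pull of arm $i\in[K]$ pays $X_{i,s}$, and $\bar X_{i,s}$ is the mean of the first $s$ such payments. We write $T_i(t)$ for the number of pulls of arm $i$ among the first $t$ pulls.

**Upper Confidence Bound:** For $b,c>0$ and $\theta\in(0,1)$, the index of arm $i$ after $t$ pulls is

$$U_i(t)=\bar X_{i,s}+c\left(\frac{t^\theta}{s}\right)^{b},\qquad s=T_i(t), \tag{1}$$

with $U_i(t)=\infty$ if $s=0$. We consider two rules. Both select an arm of largest index and break ties arbitrarily.

- *Standard UCB* pulls the selected arm once.
- *Doubling UCB* pulls it $\max\{s,1\}$ times before selecting again. Such geometric blocks go back to UCB2 (Auer, Cesa-Bianchi, and Fischer 2002).

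The bonus $\beta^{1/\xi}t^{\alpha/\xi}s^{\eta-1}$ of Shah, Xie, and Xu and of Cömer et al. is the special case

$$c=\beta^{1/\xi},\qquad b=1-\eta,\qquad \theta=\frac{\alpha}{\xi(1-\eta)}. \tag{2}$$

### Monte Carlo Tree Search (MCTS)

A simulation descends from the root of a finite tree. At each decision node it chooses one of at least two actions, and a random transition determines the child. The reward of the leaf reached is returned to all nodes on the path. In *node-wise UCB*, every node applies one of the two rules to its own visit counts and returns.

### Regret and Regret Concentration

Let $\bar X_n$ be the mean of the first $n$ collected rewards, and let $\mu_*$ be the best long-run mean. The regret is $\mathrm{Reg}(n)=n\mu_*-n\bar X_n$.

We call a sequence $(Y_s)$ *$(\beta,\xi,\eta)$-concentrated around $\mu$* if, for both signs and all $n\ge1$ and $z\ge1$,

$$\mathbb P\Big(\pm\Big(\sum_{s\le n}Y_s-n\mu\Big)\ge n^\eta z\Big)\le \frac{\beta}{z^{\xi}}. \tag{3}$$

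A smaller $\eta$ means faster convergence, and a larger $\xi$ means a lighter tail.

## 3 Theoretical Analysis

**Non-deterministic non-stationary Multi-Armed Bandit Problem:** We use the model of Cömer et al. The $s$-th pull of arm $i$ leads to a successor $J^i_s\in[K_i]$. Let $T^i_j(s)$ count the visits to successor $j$ in the first $s$ pulls of arm $i$. The $k$-th such visit pays $X^i_{j,k}$, so

$$X_{i,s}=X^i_{j,T^i_j(s)}\quad\text{for } j=J^i_s .$$

The arrays $(X^i_{j,k})$ and $(J^i_s)$ may have any joint law.

**Assumptions:** Fix $R>0$, $\beta>1$, $\xi>0$ and $\eta\in[\frac12,1)$. For all $i$ and $j$:

1. (**Rewards**) The sequence $(X^i_{j,k})_k$ takes values in $[-R,R]$ and is $(\beta,\xi,\eta)$-concentrated around some $\mu^i_j\in[-R,R]$.
2. (**Transitions**) The indicators $(\chi_{\{J^i_s=j\}})_s$ are $(\beta,\xi,\eta)$-concentrated around $p^i_j$, where $(p^i_j)_j$ is a probability vector.

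Cömer et al. take i.i.d. transitions. These satisfy Assumption 2 by Hoeffding's inequality, after enlarging $\beta$ in terms of $\xi$. By Azuma's inequality, Assumption 2 also holds for some $\beta$ if the conditional transition probabilities $p^i_{j,s}$ drift, with $\sum_{s\le n}|p^i_{j,s}-p^i_j|$ at most a fixed multiple of $n^\eta$.

Put $\mu_i=\sum_jp^i_j\mu^i_j$, $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. Let $i*$ be an optimal arm, and let $\Delta_{\min}=\min_{i\ne i*}\Delta_i$. Finally, define

$$\eta^+=\frac{1+\eta\xi}{1+\xi}\in(\eta,1).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\theta\in[\eta,1)$ and $c>0$. Consider any of the following cases:*

- *(a) standard UCB with any $b>0$, where $\Delta_{\min}>0$;*
- *(b) doubling UCB with $b=1$;*
- *(c) standard UCB with $b=1$ and $\theta\ge\eta^+$.*

*Then the following properties hold.*

1. *(Convergence) $\mathbb E|\bar X_n-\mu_*|\to0$.*
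2. *(Concentration) The collected rewards are $(\beta'',\xi'',\eta'')$-concentrated around $\mu_*$, with*

$$\eta''=\theta,\qquad \xi''=q:=\frac{\theta\,\xi(1-\eta)}{1-\theta}. \tag{4}$$

*In cases (b) and (c), $\beta''$ depends only on $R,K,\max_iK_i,\beta,\xi,\eta,\theta,c$, and the optimal arm need not be unique. In case (a), it also depends on $b$ and $\Delta_{\min}$.*

Under (2), the condition $\theta\in[\eta,1)$ is the condition $\xi\eta(1-\eta)\le\alpha<\xi(1-\eta)$ of Cömer et al. Case (a) therefore covers their algorithm, with the same $\eta''$. It replaces their exponent $\xi''=\alpha-1$ by

$$\xi''=\frac{\alpha}{1-\eta''}\ge2\alpha,$$

and it drops their requirement $\alpha>2$.

The next theorem shows that both (4) and the threshold $\eta^+$ are optimal. All of its instances have two arms, deterministic transitions and a unique optimal arm, and satisfy the assumptions with the given $R,\beta,\xi,\eta$.

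**Theorem 2.**

- *(i) There are three instances with the following property. Suppose an algorithm, possibly randomized and told $n$ in advance, is $(\beta'',\xi'',\eta'')$-concentrated around $\mu_*$ on all three, for some $\beta'',\xi''>0$ and $\eta''\in(0,1)$. Then*
$$\eta''\ge\eta\qquad\text{and}\qquad \xi''\le\frac{\eta''\xi(1-\eta)}{1-\eta''}.$$
- *(ii) For standard UCB with any $b,c>0$ and $\theta\in(0,1)$, there is a $\lambda>0$ such that, for every large $n$, some instance has $\mathrm{Reg}(n)\ge\lambda n^{\eta^+}$ with probability one. Hence standard UCB has no gap-free concentration bound with $\eta''<\eta^+$.*

Now consider a finite tree with at most $H$ decisions on each path. Its transitions are fresh independent draws with fixed probabilities, and its leaves satisfy Assumption 1. Let $\mu_*$ be the optimal root value, computed from the leaf means by backward induction.

**Theorem 3.** *Let $\theta\in[\eta,1)$, and let $q$ be as in (4).*

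- *(i) Suppose every node uses rule (b), or every node has a unique optimal action and uses rule (a). Then the root returns are $(\beta'',\theta^{H-1}q,\theta)$-concentrated around $\mu_*$ for some $\beta''$.*
- *(ii) For every $H$, there is a tree on which neither node-wise rule has a larger tail exponent with $\eta''=\theta$.*
- *(iii) There is an algorithm that, given the shape of the tree, has $(\beta'',q,\theta)$-concentrated root returns, whatever the depth.*

*In (iii), and for rule (b) in (i), $\beta''$ depends only on the shape of the tree and on $R,\beta,\xi,\eta,\theta,c$.*

By Theorem 2(i), the exponent in (iii) is optimal already for $H=1$.

## 4 Proof Sketch of Theorem 1

**Key Idea:** Like Cömer et al., we treat selection and transition separately. The difficulty in both phases is that (3) concerns deterministic sample sizes, whereas the algorithm produces random ones.

**Step 1: Selection Phase.** Rewards are bounded, so the optimal arm can look bad at time $t$ only after about $t^\theta$ pulls. A constant error after that many pulls has probability of order $t^{-\theta\xi(1-\eta)}$. A regret of $n^\theta z$ requires a mistake at a time of order at least $z^{1/(1-\theta)}$. Together these facts give the exponent $q$.

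Without a gap, we must also control each arm's fluctuation at its random final count. Under doubling, all counts but one are powers of two. We show that, outside an event of probability $O(z^{-q})$, each count is within a factor $O(z)$ of a deterministic number. This leaves $O((1+\log z)^{K-1})$ possible count vectors, regardless of $n$, which is few enough for a union bound.

**Step 2: Transition Phase.** Partial sums of bounded rewards are Lipschitz in the number of terms. We can therefore replace $T^i_j(n)$ by $\lfloor np^i_j\rfloor$ without using independence. Both exponents are preserved.

**Step 3: Combining Results.** Step 2 supplies the hypothesis of Step 1. Convergence then follows from concentration and boundedness.

## 5 Practical Implications

Take $\eta=\theta=\frac12$. Concentration with tail exponent $\xi''$ guarantees $|\bar X_n-\mu_*|<\varepsilon$ with probability at least $1-\delta$ once

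$$n\ge\varepsilon^{-2}(2\beta''/\delta)^{2/\xi''}.$$

The available exponents are as follows.

| Result | One layer | $H$ layers | Gap-free constant |
|---|---|---|---|
| Cömer et al. | $\xi/4-1$, if $\xi>8$ | less than $\xi/4^H$ | no |
| Same algorithm, Theorem 1(a) | $\xi/2$ | $\xi/2^H$ | impossible |
| Doubling UCB, Theorem 1(b) | $\xi/2$ | $\xi/2^H$ | yes |
| Theorem 3(iii) | $\xi/2$ | $\xi/2$ | yes |

For one layer and $\xi=16$, the dependence of the budget on $\delta$ improves from $\delta^{-2/3}$ to $\delta^{-1/4}$. With doubling UCB, the budget can be set without estimating $\Delta_{\min}$, and running the algorithm requires neither $\beta$ nor $\xi$.

## 6 Related Work

The closest results are those of Shah, Xie, and Xu (2020), whose journal version also discusses stochastic transitions, and of Cömer et al. (2025). Dam, Maillard, and Kaufmann (2024) treat power-mean backups, with the same exponent $\alpha-1$ and a positive gap. Tran et al. (2026) extend that analysis to graphs. They allow any exploration constant, and their tuning retains the recursion $\xi\mapsto\xi/4-1$. Kong and Indelman (2026) give a gap-free analysis of standard polynomial UCB with depth-dependent exponents. Theorem 2(ii) shows that, under Assumptions 1 and 2 alone, no rule of that form can be gap-free and keep $\eta''=\eta$.

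For stationary bandits, regret tails were studied by Audibert, Munos, and Szepesvári (2009), Salomon and Audibert (2011), and Fan and Glynn (2021). Simchi-Levi, Zheng, and Zhu (2022, 2023) found the optimal trade-off between expected regret and tail risk under independent sub-Gaussian noise. We take from them the bonus $t^\theta/s$ and the analysis at an arm's last selection. Theorem 2(i) adapts the usual lower-bound idea of this literature, in which a good arm initially imitates a bad one. Lemma 2 is a peeling argument, as in Audibert and Bubeck (2009).

The tree in Theorem 3(ii) modifies the chain of Coquelin and Munos (2007); see also Orseau and Munos (2024). Treating complete paths or policies as arms, as in Theorem 3(iii), appears in Coquelin and Munos (2007) and in A. Shah et al. (2026).

## 7 Discussion and Conclusion

Theorems 1 and 2 identify all pairs $(\eta'',\xi'')$ that can be guaranteed in a non-deterministic non-stationary MAB. The set is the same whether or not the constant may depend on the gap.

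Our optimality claims concern the exponents. The constants are not optimized, and in case (b) they grow quickly with $K$. The algorithm of Theorem 3(iii) enumerates policies, so it shows what is statistically possible but is not a practical planner. Also, bounded i.i.d. leaves satisfy Assumption 1 for every $\xi$, so the improved exponents matter most when leaf evaluations are dependent or still being learned. An efficient algorithm with the depth-independent exponent and a gap-free constant is a natural next goal.

## References

- Audibert, J.-Y.; Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
- Audibert, J.-Y.; Munos, R.; Szepesvári, C. 2009. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410.
- Auer, P.; Cesa-Bianchi, N.; Fischer, P. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
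- Cömer, C.; Blüml, J.; Derstroff, C.; Kersting, K. 2025. Polynomial regret concentration of UCB for non-deterministic state transitions. arXiv:2502.06900.
- Coquelin, P.-A.; Munos, R. 2007. Bandit algorithms for tree search. *UAI*.
- Dam, T.; Maillard, O.-A.; Kaufmann, E. 2024. Power mean estimation in stochastic Monte-Carlo tree search. arXiv:2406.02235.
- Fan, L.; Glynn, P. W. 2021. The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Kocsis, L.; Szepesvári, C. 2006. Bandit based Monte-Carlo planning. *ECML*.
- Kong, D.; Indelman, V. 2026. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703.
- Orseau, L.; Munos, R. 2024. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407.
- Salomon, A.; Audibert, J.-Y. 2011. Deviations of stochastic bandit regret. *ALT*.
- Shah, A.; Anandanarayanan, R.; Moharir, S.; Kalyanakrishnan, S. 2026. On-line learning in tree MDPs by treating policies as bandit arms. arXiv:2605.04979.
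- Shah, D.; Xie, Q.; Xu, Z. 2020. Non-asymptotic analysis of Monte Carlo tree search. *SIGMETRICS*; journal version in *Operations Research*, 2022. arXiv:1902.05213.
- Simchi-Levi, D.; Zheng, Z.; Zhu, F. 2022. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.
- Simchi-Levi, D.; Zheng, Z.; Zhu, F. 2023. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. arXiv:2304.04341.
- Tran, T.; Mai, V. B.; Ta, H.; Dam, T. 2026. Graph-based stochastic Power-UCT: Monte-Carlo graph search with power mean estimation. arXiv:2609.19956.

## Appendix A: List of Symbols

**Latin**

- $C$: a positive constant that may change from line to line. In upper bounds, it depends only on the quantities allowed for $\beta''$ in the case being proved.
- $\mathcal D=\{1,2,4,8,\dots\}$ and $\mathbb N=\{1,2,3,\dots\}$.
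- $q=\theta\rho/(1-\theta)$: the exponent in (4).
- $S_i(n)=\sum_{s\le n}(X_{i,s}-\mu_i)$ and $S^i_j(n)=\sum_{k\le n}(X^i_{j,k}-\mu^i_j)$. Both vanish at $n=0$.
- $T(n)=(T_1(n),\dots,T_K(n))$: the count vector.

**Greek**

- $\Delta_i=\mu_*-\mu_i$: the gap of arm $i$.
- $\eta^+=(1+\eta\xi)/(1+\xi)$.
- $\rho=\xi(1-\eta)$.

## Appendix B: Proof of Theorem 1

Replacing each reward $X$ by $(X+R)/(2R)$ and $c$ by $c/(2R)$ changes no decision. In all upper bounds, we may therefore assume that rewards lie in $[0,1]$. The increments of $S_i$ then have absolute value at most one.

We will use the following consequences of the definitions:

$$q+\rho=\frac{\rho}{1-\theta},\qquad q-\theta\rho=\theta q,\qquad q\ge\eta\xi\iff\theta\ge\eta,\qquad q\ge1+\eta\xi\iff\theta\ge\eta^+. \tag{5}$$

We also use the identity

$$\mathrm{Reg}(n)=\sum_iT_i(n)\Delta_i-\sum_iS_i(T_i(n)). \tag{6}$$

### B.1 Non-stationary MAB: The Selection Layer

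**Assumption: Intermediate Layer.** For all $i$, $n\ge1$ and $x>0$,

$$\mathbb P(|S_i(n)|\ge x)\le C(n^\eta/x)^\xi. \tag{7}$$

**Theorem 4.** *Under (7), in each of the cases (a), (b) and (c),*

$$\mathbb P\big(|\mathrm{Reg}(n)|>Cn^\theta z\big)\le Cz^{-q}\qquad\text{for all } n\ge1,\ z\ge1.$$

The proof needs three lemmas.

**Lemma 1.** *Suppose that $|Y|\le n$ and $\mathbb P(|Y|\ge x)\le C(n^\eta/x)^\xi$ for all $x>0$. Then $\mathbb P(|Y|\ge n^\theta z)\le Cz^{-q-\rho}$ for all $z\ge1$.*

*Proof.* The event is empty unless $n\ge z^{1/(1-\theta)}$. In that case, $n^{\theta-\eta}z\ge z^{(1-\eta)/(1-\theta)}$. Now apply the hypothesis and (5). ∎

**Lemma 2.** *For $y>0$ and $0<d\le1$,*

$$\mathbb P\big(\exists i,\ \exists u\in\mathcal D:\ |S_i(u)|>y+ud\big)\le Cy^{-\rho}d^{-\eta\xi}, \tag{8}$$

$$\mathbb P\big(\exists i,\ \exists u\in\mathbb N:\ |S_i(u)|>y+ud\big)\le Cy^{-\rho}d^{-1-\eta\xi}. \tag{9}$$

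*Proof.* Let $\mathcal U\subseteq\mathbb N$ be a set whose consecutive elements have ratio at least $1+\varepsilon$, where $0<\varepsilon\le1$. By (7), the probability that $|S_i(u)|>y+ud$ for some $i$ and some $u\in\mathcal U$ is at most

$$Cy^{-\xi}\sum_{u\in\mathcal U,\ u\le y/d}u^{\eta\xi}\;+\;Cd^{-\xi}\sum_{u\in\mathcal U,\ u>y/d}u^{-\rho}\;\le\; \frac{C}{\varepsilon}\,y^{-\rho}d^{-\eta\xi}. \tag{10}$$

Here we bounded both sums by geometric series starting at $u=y/d$. We also used $1-(1+\varepsilon)^{-a}\ge(1-2^{-a})\varepsilon$ for $a>0$, which follows from concavity. Taking $\mathcal U=\mathcal D$ proves (8).

For (9), take the grid $u_0=1$, $u_{k+1}=u_k+\lfloor du_k/2\rfloor+1$. Its ratios are at least $1+d/2$. If $u_k\le u<u_{k+1}$, then $|S_i(u)-S_i(u_k)|\le du_k/2$. Thus $|S_i(u)|>y+ud$ implies $|S_i(u_k)|>y+u_kd/2$. Apply (10) with $d/2$ in place of both $d$ and $\varepsilon$. ∎

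**Lemma 3.** *Consider case (b) or (c). Fix $n\ge1$ and $z\ge1$, and put $x=n^\theta z$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le Cz^{-q}$ on which the following hold.*

1. *$\sum_iT_i(n)\Delta_i\le Cx$.*
2. *In case (c), $|S_i(T_i(n))|\le Cx$ for all $i$.*
3. *In case (b), $T(n)\in\mathcal V$. Here $\mathcal V$ is a deterministic set of at most $C(1+\log z)^{K-1}$ vectors of nonnegative integers with sum $n$.*

*Proof.* Let $\mathcal U=\mathcal D$ in case (b) and $\mathcal U=\mathbb N$ in case (c). Whenever a selection is made, all nonzero counts lie in $\mathcal U$. Let $\mathcal G$ be the event that

$$|S_i(u)|\le \frac{ct^\theta}{2}+\frac{ux}{t}\qquad\text{for all } i\in[K],\ u\in\mathcal U,\ t\in[n]. \tag{11}$$

*Probability of $\mathcal G$.* Suppose (11) fails for some $t\in[w,2w)$, where $w\in\mathcal D$ and $w\le n$. Then $|S_i(u)|>y+ud$ with $y=cw^\theta/2$ and $d=x/(2w)$. This is impossible if $d>1$. If $d\le1$, we use (8) in case (b) and (9) in case (c). By (5), the probability is at most

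$$Cy^{-\rho}d^{-q}\le Cw^{q-\theta\rho}x^{-q}=Cw^{\theta q}x^{-q}.$$

Summing over $w$ gives $\mathbb P(\mathcal G^c)\le Cn^{\theta q}x^{-q}=Cz^{-q}$. From now on, we work on $\mathcal G$.

*Comparing indices.* If arm $i$ has count $u\in\mathcal U$ at time $t\le n$, then (11) gives

$$\frac{ct^\theta}{2u}-\frac xt\;\le\; U_i(t)-\mu_i\;\le\;\frac{3ct^\theta}{2u}+\frac xt .$$

Suppose arm $a$ is selected at time $t<n$ with count $s\ge1$. Its index is finite, so every arm has already been pulled. Put $C_1=3c/2+2$. From $U_i(t)\le U_a(t)$, $s\le t$ and $t^\theta\le x$, we obtain

$$\Delta_a+\frac{ct^\theta}{2T_i(t)}\;\le\;\Delta_i+\frac{C_1x}{s}\qquad\text{for every } i. \tag{12}$$

*Claim 1.* If $T_a(n)\ge2$, then the last selection of $a$ before time $n$ has $s\ge T_a(n)/2$, under either rule. Taking $i=i*$ in (12) gives

$$T_a(n)\Delta_a\le2C_1x. \tag{13}$$

This also holds if $T_a(n)\le1$, because $\Delta_a\le1\le x$. Summing over $a$ proves the claim.

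*Claim 2.* If $T_i(n)\ge1$, take $t=n$ and $u=T_i(n)$ in (11). Otherwise, $S_i(T_i(n))=0$.

*Claim 3.* If $n<2K$, let $\mathcal V$ consist of all count vectors. Assume now that $n\ge2K$, and define the deterministic numbers

$$m_i=\frac{n^\theta}{\Delta_i+n^{\theta-1}}.$$

By (13) and $T_i(n)\le n$, we have $T_i(n)(\Delta_i+n^{\theta-1})\le2C_1x+n^\theta$. Hence $T_i(n)\le Czm_i$.

For the reverse bound, choose an arm $a$ with $T_a(n)\ge n/K\ge2$. Its last selection before time $n$ has $t\ge s\ge n/(2K)$. Since $T_i(t)\le T_i(n)$, inequality (12) yields

$$\frac{c\,(n/(2K))^\theta}{2T_i(n)}\le\Delta_i+2KC_1zn^{\theta-1}\le Cz(\Delta_i+n^{\theta-1})$$

for every $i$. So there is a constant $C_2\ge1$ such that

$$T_i(n)\in I_i:=\Big[\frac{m_i}{C_2z},\ C_2zm_i\Big]\qquad\text{for all } i.$$

At time $n$, at most one block is unfinished, so all counts but at most one lie in $\mathcal D$. Let $\mathcal V$ consist of the nonnegative integer vectors $v$ with sum $n$ such that $v_i\in I_i\cap\mathcal D$ for all but at most one $i$. Then $T(n)\in\mathcal V$.

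Each $I_i$ contains at most $1+2\log_2(C_2z)$ powers of two, and the exceptional coordinate is determined by the others. Therefore $|\mathcal V|\le K(1+2\log_2(C_2z))^{K-1}$. ∎

*Proof of Theorem 4.*

**Case (a).** Write $\Delta=\Delta_{\min}\le1$, and let

$$\tau=\sup\{u\in\mathbb N:\ \max_i|S_i(u)|>\Delta u/4\},\qquad \sup\emptyset=0.$$

If $\tau\ge m>0$, then $|S_i(u)|>\Delta m/8+u\Delta/8$ for some $i$ and $u$. By (9),

$$\mathbb P(\tau\ge m)\le Cm^{-\rho}. \tag{14}$$

Suppose an arm $i\ne i*$ is selected at time $t<n$ with count

$$s>\max\{\tau,\ (4c/\Delta)^{1/b}n^\theta\}.$$

Its empirical mean is at most $\mu_i+\Delta/4$, and its bonus is at most $\Delta/4$. Hence $U_{i*}(t)\le U_i(t)\le\mu_*-\Delta/2$. In particular, $u=T_{i*}(t)$ is positive, and two facts follow.

- The empirical mean of $i*$ is at most $\mu_*-\Delta/2$, so $u\le\tau$.
- That mean is nonnegative, so $c(t^\theta/u)^b\le1$.

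Together they give $s\le t\le(c^{-1/b}\tau)^{1/\theta}$.

Since $\tau\le\tau^{1/\theta}$, every selection of a suboptimal arm before time $n$ therefore has $s\le Cn^\theta+C\min\{n,\tau^{1/\theta}\}$. Bounding the minimum by a weighted geometric mean, we get

$$n-T_{i*}(n)\le Cn^\theta\big(1+\tau^{(1-\theta)/\theta}\big).$$

The collected rewards and the first $n$ rewards of arm $i*$ have $T_{i*}(n)$ terms in common, and all terms lie in $[0,1]$. Thus

$$|\mathrm{Reg}(n)|\le|S_{i*}(n)|+n-T_{i*}(n).$$

By (14), $\mathbb P(\tau^{(1-\theta)/\theta}\ge z)\le Cz^{-q}$. By Lemma 1, $\mathbb P(|S_{i*}(n)|\ge n^\theta z)\le Cz^{-q}$. This proves case (a).

**Case (b).** For $v\in\mathcal V$, put $F(v)=\sum_iS_i(v_i)$. Since $v$ is deterministic, (7) and a union bound over the arms show that $F(v)$ satisfies the hypotheses of Lemma 1. As $\rho>0$,

$$\mathbb P\Big(\max_{v\in\mathcal V}|F(v)|\ge n^\theta z\Big)\le C(1+\log z)^{K-1}z^{-q-\rho}\le Cz^{-q}. \tag{15}$$

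On $\mathcal G$ and outside the event in (15), identity (6) and Claims 1 and 3 give $|\mathrm{Reg}(n)|\le Cn^\theta z$.

**Case (c).** Combine (6) with Claims 1 and 2. ∎

### B.2 Non-deterministic Transitions

**Theorem 5.** *Assumptions 1 and 2 imply (7).*

*Proof.* Let $Y_k\in[0,1]$ and $\mu\in[0,1]$. For any integer $N\ge0$ and any real $\nu\ge0$,

$$\Big|\sum_{k\le N}Y_k-\nu\mu\Big|\le\Big|\sum_{k\le\lfloor\nu\rfloor}(Y_k-\mu)\Big|+|N-\nu|+2. \tag{16}$$

Indeed, replacing $N$ by $\lfloor\nu\rfloor$ costs at most $|N-\nu|+1$, and replacing $\nu\mu$ by $\lfloor\nu\rfloor\mu$ costs at most $1$.

Apply (16) to each successor of arm $i$, with $N=T^i_j(n)$ and $\nu=np^i_j$. This gives

$$|S_i(n)|\le\sum_{j=1}^{K_i}\Big(|S^i_j(\lfloor np^i_j\rfloor)|+|T^i_j(n)-np^i_j|+2\Big).$$

If $|S_i(n)|\ge x$, then one of these $3K_i$ terms is at least $x/(3K_i)$. When $x/n^\eta$ exceeds a large enough constant, it cannot be a constant term. Assumptions 1 and 2 then bound the probability for each other term by $C(n^\eta/x)^\xi$. For smaller $x/n^\eta$, (7) holds after enlarging $C$. ∎

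*Proof of Theorem 1.* By Theorem 5, Theorem 4 applies. Rescaling $z$ gives the concentration property for all $z$ above a constant, and enlarging $\beta''$ covers the remaining $z\ge1$. Since $\theta<1$, it follows that $\bar X_n\to\mu_*$ in probability. Boundedness gives convergence in mean. ∎

## Appendix C: Proof of Theorem 2

Lower bounds use the original scale $[-R,R]$. Put $r=\min\{R,\frac12\}$.

### C.1 All Algorithms

Let $\sigma$ be a positive integer with $\mathbb P(\sigma\ge m)=m^{-\rho}$ for $m\in\mathbb N$, independent of the algorithm's randomness. The three instances are:

- **A.** Arm 1 always pays $0$, and arm 2 always pays $-r$.
- **B.** Arm 1 always pays $0$. Arm 2 pays $-r$ on its first $\sigma$ pulls and $r$ afterwards.
- **C.** The $s$-th pull of arm 1 pays $-r(s^\eta-(s-1)^\eta)$, and arm 2 always pays $-r$.

In B, we have $\mu_2=r$ and $|S_2(n)|=2r\min\{n,\sigma\}\le n^\eta\sigma^{1-\eta}$. Also, $\mathbb P(\sigma^{1-\eta}\ge z)\le z^{-\xi}$. In C, we have $\mu_1=0$ and $|S_1(n)|=rn^\eta<n^\eta$. So all three instances satisfy the assumptions.

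In C, every algorithm has $\mathrm{Reg}(n)=r(T_1(n)^\eta+T_2(n))\ge rn^\eta$. This forces $\eta''\ge\eta$.

In A, $\mathrm{Reg}(n)=rT_2(n)$. Concentration therefore gives a constant $C_0$ such that $m=\lceil C_0n^{\eta''}\rceil$ satisfies $\mathbb P_A(T_2(n)\le m)\ge\frac12$.

Run the algorithm on A and B with the same internal randomness. If $T_2(n)\le m$ in A and $\sigma\ge m$, the two runs coincide up to time $n$. The total reward in B is then at most $0$, while $\mu_*=r$. For large $n$, this yields

$$\tfrac12m^{-\rho}\le\mathbb P_B(\mathrm{Reg}(n)\ge rn)\le\beta''(rn^{1-\eta''})^{-\xi''}.$$

Letting $n\to\infty$ gives $(1-\eta'')\xi''\le\eta''\rho$. ∎

### C.2 Standard UCB Without a Gap

Put $\kappa=1-(1-\theta)b<1$, and let $n$ be large.

**Large bonus: $\kappa\ge\eta^+$.** Let arm 1 always pay $0$ and arm 2 always pay $-\Delta$, where

$$\Delta=\tfrac c2\,(n/2)^{\theta b}(4^b-2^b)\,n^{-b}.$$

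This is a constant multiple of $n^{\kappa-1}$, so $\Delta\le R$ for large $n$.

Suppose that $T_2(n)<n/4$. At the last selection of arm 1, we then have $t\ge T_1(t)\ge n/2$ and $T_2(t)<n/4$. The bonus of arm 2 exceeds that of arm 1 by at least $2\Delta$, so arm 1 cannot have been selected. Hence $T_2(n)\ge n/4$, and $\mathrm{Reg}(n)\ge\Delta n/4\ge\lambda n^{\eta^+}$ for a suitable $\lambda>0$.

**Small bonus: $\kappa<\eta^+$.** We give the optimal arm a short dip at a random position. Let $w=\lfloor n^{\eta^+}/20\rfloor$, and let $L$ be uniform on the integers in $[n/8,n/4]$. Arm 2 has mean $0$ and rewards in $\{0,\pm r\}$, defined by

$$S_2(s)=-r\max\{w-|s-L|,\,0\}.$$

Arm 1 always pays $-\Delta$, where $\Delta=rw/n$.

We first check Assumption 1 for arm 2. The event $|S_2(s)|\ge s^\eta z$ is empty unless $s\ge n/16$ and $z\le w/s^\eta\le16w/n^\eta$. It also requires $|s-L|<w$. This has probability at most $20w/n$, because $L$ takes at least $n/10$ values. Therefore

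$$z^\xi\,\mathbb P(|S_2(s)|\ge s^\eta z)\le\frac{20\cdot16^\xi\, w^{1+\xi}}{n^{1+\eta\xi}}\le1.$$

If arm 2 has exactly $L$ pulls at a time $t\le n$, its index is at most

$$-\frac{4rw}{n}+c\,(8n^{\theta-1})^b=-4\Delta+c\,8^bn^{\kappa-1}.$$

For large $n$, this is less than $-\Delta$, because $\kappa<\eta^+$. The index of arm 1 always exceeds $-\Delta$. So $T_2(n)\le L\le n/4$. Since $S_2\le0$, identity (6) gives $\mathrm{Reg}(n)\ge3rw/4\ge\lambda n^{\eta^+}$ for a suitable $\lambda>0$. ∎

## Appendix D: Induction Over Layers

This appendix proves Theorem 3.

### D.1 Node-wise UCB

The height of a node is the largest number of decisions on a path from it to a leaf. The returns of a node, indexed by its own visits, are determined within its subtree. We show that at height $h$ they are concentrated around the node's optimal value, with rate $\theta$ and tail exponent $\xi_h=\theta^{h-1}q$.

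**Induction Start.** At a leaf, Lemma 1 gives rate $\theta$ and tail exponent $q+\rho=q/\theta=\xi_0$.

**Induction Step.** Every child of a node of height $h$ has rate $\theta$ and tail exponent at least $\xi_{h-1}$. Together with Hoeffding's inequality for the transitions, this gives Assumptions 1 and 2 with $(\eta,\xi)$ replaced by $(\theta,\xi_{h-1})$, for a large enough $\beta$. Theorem 1 yields the tail exponent $\theta\xi_{h-1}=\xi_h$. Under rule (b), no constant depends on a gap or on a transition probability. This proves (i). ∎

### D.2 The Loss per Layer Is Exact

Take a deterministic chain $v_H,\dots,v_1,v_0$ with root $v_H$, and put $e_h=-r(1-h/H)$ for $0\le h\le H$. At $v_h$ with $h\ge1$, one action continues to $v_{h-1}$. The other exits to a leaf that always pays $e_h$. The leaf $v_0$ pays like arm 2 of instance B. Every $v_h$ has value $r$, and continuing is the unique optimal action.

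First consider the run in which $v_0$ always pays $e_0=-r$. Continuing from $v_h$ then returns at most $e_{h-1}=e_h-r/H$. If this action is selected with count $s\ge1$ after $t$ visits to $v_h$, we must have $c(t^\theta/s)^b\ge r/H$.

Let $n_h$ be the number of visits to $v_h$ in $n$ simulations. Under either rule, it follows that $n_{h-1}\le Cn_h^\theta$, with $C$ independent of $n$. Iterating gives $n_0\le m:=\lceil Cn^{\theta^H}\rceil$.

If $\sigma\ge m$, the true run coincides with this one and collects no positive reward. Hence $\mathbb P(\mathrm{Reg}(n)\ge rn)\ge m^{-\rho}$. As in Appendix C.1, concentration with $\eta''=\theta$ forces $(1-\theta)\xi''\le\theta^H\rho$. This is $\xi''\le\theta^{H-1}q$, which proves (ii). ∎

### D.3 A Depth-Independent Exponent

Let $X_{\ell,k}$ be the $k$-th reward of leaf $\ell$, with long-run mean $\mu_\ell$ and centered partial sums $S_\ell$. A deterministic policy $\pi$ reaches $\ell$ with some probability $p^\pi_\ell$. Its value is $\mu_\pi=\sum_\ell p^\pi_\ell\mu_\ell$, and $\mu_*=\max_\pi\mu_\pi$.

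**Algorithm.** Run doubling UCB with $b=1$, using the policies as arms. When $\pi$ reaches $\ell$ for the $k$-th time, update the index of $\pi$ with the stored reward $X_{\ell,k}$. This reward has already been observed, because $\ell$ has been visited at least $k$ times in total. The reward actually collected is still the next unused one at $\ell$.

**Analysis.** Transitions are fresh draws, so we may generate the leaves reached by each policy in advance, as an i.i.d. sequence with law $p^\pi$. The indices then evolve exactly as in a one-layer problem whose successors are the leaves and whose rewards are $X^\pi_{\ell,k}=X_{\ell,k}$. Different arms share rewards, which our assumptions permit. Theorem 5 and Lemma 3 therefore apply to the vector $T(n)$ of policy counts.

It remains to control the rewards actually collected. For a count vector $v$ with sum $n$, put

$$N_\ell(v)=\sum_\pi T^\pi_\ell(v_\pi),\qquad \nu_\ell(v)=\sum_\pi v_\pi p^\pi_\ell,$$

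$$F(v)=\sum_\ell\Big(\sum_{k\le N_\ell(v)}X_{\ell,k}-\nu_\ell(v)\mu_\ell\Big).$$

The true regret equals $\sum_\pi T_\pi(n)\Delta_\pi-F(T(n))$. With rewards normalized to $[0,1]$, we have $|F(v)|\le n$. By (16),

$$|F(v)|\le\sum_\ell\Big(|S_\ell(\lfloor\nu_\ell(v)\rfloor)|+\sum_\pi|T^\pi_\ell(v_\pi)-v_\pi p^\pi_\ell|+2\Big).$$

For deterministic $v$, all sample sizes on the right are deterministic and at most $n$. The union bound from the proof of Theorem 5 gives $\mathbb P(|F(v)|\ge x)\le C(n^\eta/x)^\xi$. So Lemma 1 applies, and (15) holds for this $F$.

Together with Claims 1 and 3 of Lemma 3, this gives $\mathbb P(|\mathrm{Reg}(n)|>Cn^\theta z)\le Cz^{-q}$. The constants depend on the tree only through its numbers of policies and leaves. Rescaling $z$ proves (iii). ∎
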